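# How Many Contexts Does a Learner Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Ott, Sharma, and Stephan studied learners that receive, along with a computable target function, one *context* selected from the class being learned. They constructed a class for which no selection works. We ask how many selected contexts are needed. Two suffice to learn every class of computable functions in the limit, three suffice to learn every class without mind changes, and both numbers are optimal. For robust learning the answer is different: the number of contexts gives a strict infinite hierarchy, and some classes lie outside all of its levels. We determine the robust cost exactly in topological terms. Among classes whose closure is compact, has Cantor–Bendixson rank $d$, and has noncomputable points at $c$ ranks, the worst case needs exactly $d+c$ contexts for learning in the limit, and exactly $2d+c$ for learning with a bounded number of mind changes.

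## 1 Introduction

A task that cannot be learned alone may become learnable in the company of other tasks. In inductive inference this was shown by Angluin, Gasarch, and Smith [1] and by Kinber, Smith, Velauthapillai, and Wiehagen [12]. Case, Jain, Ott, Sharma, and Stephan [3] introduced a model in which the auxiliary task is *selected*. For each target $f$ in a class $S$ of computable functions, a helper picks a context $g\in S$. The learner reads both graphs and must converge to a program for $f$. The classes learnable in this way form **SelEx**.

The helper cannot simply write down the answer, since it may use only members of $S$. This restriction matters: the class $REC$ of all computable functions is in **SelEx**, but one of its subclasses is not [3, Theorem 4.6]. We ask what happens if the helper may pick several members of $S$. Does each further context help, and is some fixed number always enough?

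### 1.1 Contexts and Robustness

Following a proposal of Bārzdiņš, Fulk [8] called a class *robustly* learnable if all its images under general recursive operators are learnable. He showed that the anomaly hierarchies collapse under this requirement. The mind change hierarchy survives it [10], as does the separation of **Ex** from **Bc** [9]; see [11] for a survey.

In the robust model of [3], the contexts are selected first, and the operator is then applied to target and context alike. Every class with a dense computably enumerable subclass is robustly learnable from one context [3, Theorem 4.4]. The proof uses the first disagreement between target and context as an upper bound on a program for the target. Such a bound suffices by a theorem of Freivalds and Wiehagen [7]. This "topological coding" [3, 10] is also the starting point of our positive results.

Several auxiliary inputs have been considered in other models. In parallel learning [12, 13] the inputs are arbitrary, and the learner may fail on some of them. Closest to our question is the work of Case, Ott, Sharma, and Stephan [4] on learning to win games by watching masters, where $m+1$ selected masters are better than $m$ for every $m$. To our knowledge, the number of contexts in the model of [3] has not been studied.

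### 1.2 Counting Contexts

In contrast to [4], the ordinary hierarchy collapses. In Section 3 we show that *every* class is learnable in the limit from two contexts, and without mind changes from three. The reason is that contexts can be compared with each other as well as with the target. One class shows that both numbers are optimal. It also strengthens [3, Theorem 4.6] from **Ex** to **Bc**.

Two contexts still suffice if the selection has to withstand any given finite set of operators. Against all operators at once, however, the hierarchy is infinite. Thus robustness, which destroys a hierarchy in Fulk's work, creates one here.

The robust cost is governed by the accumulation points of the class. Say that $S$ has *type* $(d,c)$ if its closure is compact, has Cantor–Bendixson rank at most $d$, and has noncomputable points at no more than $c\le d$ ranks. Our results give the following exact worst-case numbers of contexts.

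| | **Ex** or **Bc** | boundedly many mind changes |
|---|---|---|
| ordinary learning, all classes | $2$ | $3$ |
| robust learning, classes of type $(d,c)$ | $d+c$ | $2d+c$ |
| robust learning, all classes | no finite number | no finite number |

The robust upper bounds are proved in Section 4 and the lower bounds in Section 5. Derived sets have previously been used in inductive inference to count mind changes [2, 14].

## 2 Preliminaries

We use the notation of [3]. Thus $\varphi_0,\varphi_1,\dots$ is an acceptable programming system, $MinInd(f)$ is the least program for $f$, and $REC_{0,1}$ is the class of $\{0,1\}$-valued computable functions. Functions are identified with infinite strings, $f[n]=f(0)\dots f(n-1)$, and $\preceq$ is the prefix relation. We write $f\oplus g=f(0)g(0)f(1)g(1)\dots$ and

$$\Delta(f,g)=\min\{x\mid f(x)\ne g(x)\},\qquad \Delta(f,f)=\infty .$$

Let $\Theta_0,\Theta_1,\dots$ be a noneffective list of the general recursive operators, that is, the recursive operators that map every total function to a total function. Each is continuous on the Baire space $\omega^\omega$.

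A *learner with $k$ contexts* is a total computable map $M$ which, on a tuple $(f,g_1,\dots,g_k)$, outputs at stage $s$ a conjecture $M(f[s],g_1[s],\dots,g_k[s])\in\omega\cup\{?\}$. We use the following criteria for identifying the target $f$ from $g_1,\dots,g_k$.

- **Bc**: almost all conjectures are programs for $f$.
- **Ex**: the conjectures converge to a program for $f$.
- $\mathbf{Ex}_m$: as for **Ex**, with at most $m$ changes after the first program is output. We put $\mathbf{Fin}=\mathbf{Ex}_0$.

A set $P$ of tuples is **I**-*identifiable* if one learner **I**-identifies the target of every tuple in $P$. It is **Bd**-*identifiable* if it is $\mathbf{Ex}_m$-identifiable for some $m$.

**Definition 2.1** For $S\subseteq REC$ and $C\colon S\to S^k$, let $S^C=\{(f,C(f))\mid f\in S\}$. Operators act on tuples componentwise.

- $S\in\mathbf{Sel}_k\mathbf I$ if $S^C$ is **I**-identifiable for some $C$.
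- $S\in\mathbf{RobSel}_k\mathbf I$ if there is a $C$ such that $\Theta(S^C)$ is **I**-identifiable for every general recursive $\Theta$.

For $k=1$ and $\mathbf I=\mathbf{Ex}$ these are the notions **SelEx** and **RobSelEx** of [3]. As there, $C$ need not be effective. In $\mathbf{RobSel}_k\mathbf{Bd}$ the mind change bound may depend on $\Theta$.

The first fact is the usual amalgamation argument (see [5]). Part (a) is due to Freivalds and Wiehagen [7].

**Fact 2.2** *Let $P$ be a set of tuples.*

(a) *If some machine converges on each tuple in $P$ to an upper bound on the least program for its target, then $P$ is **Ex**-identifiable.*

(b) *Suppose that each of $q$ procedures outputs at most one program, and that on each tuple in $P$ one of them outputs a program for the target. Then $P$ is $\mathbf{Ex}_{2q}$-identifiable.*

**Proof.** The candidates are the programs up to the current bound in (a), and the programs output so far in (b). Discard those seen to give a wrong value. Conjecture a program which runs the remaining candidates in parallel and returns the first answer. The set of remaining candidates stabilizes, in (b) after at most $2q$ changes. The final set contains a program for the target and no program that gives a wrong value. □

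**Fact 2.3** *For $f\in REC$ and $b\ge MinInd(f)$ there is a number $sep(f,b)$ with the following property. One fixed algorithm computes a program for $f$ from $b$ and $f[t]$ whenever $t\ge sep(f,b)$.*

**Proof.** Choose $sep(f,b)$ so that each $\varphi_e\neq f$ with $e\le b$ is undefined or wrong at some argument below it. By dovetailing, find an $e\le b$ for which $\varphi_e$ converges and agrees with $f$ on all arguments below $t$. Such an $e$ exists, and every such $e$ is a program for $f$. □

## 3 Learning From Two or Three Contexts

**Theorem 3.1** *Every $S\subseteq REC$ is in $\mathbf{Sel}_2\mathbf{Ex}$ and in $\mathbf{Sel}_3\mathbf{Fin}$. In each case a single learner serves for all infinite classes.*

**Proof.** Finite classes need no contexts, so let $S$ be infinite. For $g\ne h$ and $x=\Delta(g,h)$ put $\delta(g,h)=\max\{x,g(x)\}$. This number can be read off from the two graphs in finite time.

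The *$N$-truncation* of $g$ is the string $(\min\{g(x),N\})_{x<N}$. There are finitely many $N$-truncations, and

$$\text{if } g\ne h \text{ have the same } N\text{-truncation, then } \delta(g,h)\ge N. \tag{1}$$

Hence $\delta$ is unbounded on every infinite class. For $f\in S$, select distinct $g,h\in S$ with $\delta(g,h)\ge MinInd(f)$. By Fact 2.2(a), $S\in\mathbf{Sel}_2\mathbf{Ex}$.

For finite learning, let $N=MinInd(f)$. We first find $g\in S$, an infinite $H\subseteq S-\{g\}$ and $b\ge N$ such that $\delta(g,h)=b$ for all $h\in H$.

*Case 1: for some string $\sigma$, infinitely many strings $\sigma a$ are prefixes of members of $S$.* Choose $g\in S$ extending some $\sigma a$ with $a\ge N$. Let $H$ consist of the members of $S$ that extend $\sigma$ but not $\sigma a$.

*Case 2: otherwise.* The pigeonhole principle gives a $p\in\omega^\omega$ each prefix of which is shared by infinitely many members of $S$. Choose $g\in S$ with $N\le\Delta(g,p)<\infty$, and let $H=\{h\in S\mid\Delta(h,p)>\Delta(g,p)\}$.

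Now choose distinct $h,h'\in H$ with $\delta(h,h')\ge sep(f,b)$, and select $(g,h,h')$. The learner computes $b=\delta(g,h)$ and $t=\delta(h,h')$ and applies Fact 2.3. □

No finite set of operators can force a third context for **Ex**.

**Theorem 3.2** *For every $S\subseteq REC$ and every $n$ there is a $C\colon S\to S^2$ such that $\Theta_i(S^C)$ is **Ex**-identifiable for all $i<n$.*

**Proof.** Call $I\subseteq\{0,\dots,n-1\}$ *free* if for every finite $E\subseteq REC$ there is a $g\in S$ with $\Theta_i(g)\notin E$ for all $i\in I$. For each $I$ that is not free, take a finite set witnessing this, and let $E$ be the union of these sets. Then $I(f)=\{i<n\mid\Theta_i(f)\notin E\}$ is free for every $f\in S$.

Given $f$, use freeness to choose $g_0,g_1,\ldots\in S$ such that, for each $i\in I(f)$, the functions $\Theta_i(g_0),\Theta_i(g_1),\dots$ are pairwise distinct. Let $N$ bound $MinInd(\Theta_i(f))$ for all $i<n$. There are $s\ne t$ such that $\Theta_i(g_s)$ and $\Theta_i(g_t)$ have the same $N$-truncation for every $i<n$. Put $C(f)=(g_s,g_t)$.

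By (1), for each $i<n$, either $\Theta_i(f)\in E$, or the two transformed contexts differ and their $\delta$-value bounds $MinInd(\Theta_i(f))$. So start with a constant that bounds the least programs of all members of $E$. If the contexts turn out to differ, take the maximum of this constant and their $\delta$-value. Fact 2.2(a) applies. □

We now show that Theorem 3.1 is optimal, in a form that will be used again in Section 5.

**Definition 3.3** A class $B\subseteq REC-\{0^\omega\}$ is *$w$-hard for* **Bc** if, for every $k$ and every learner $M$ with $k$ contexts, there is an $f\in B$ with the following property: each tuple in $(B\cup\{0^\omega\})^k$ from which $M$ **Bc**-identifies $f$ contains at least $w$ distinct members of $B-\{f\}$. The class is *$w$-hard for* **Bd** if, for every $m$, the same holds with $\mathbf{Ex}_m$ in place of **Bc**.

**Theorem 3.4** *There is a class $U=\{u_0,u_1,\dots\}\subseteq REC_{0,1}$ which is $2$-hard for **Bc** and $3$-hard for **Bd**. In particular, $U\notin\mathbf{Sel}_1\mathbf{Bc}$ and $U\notin\mathbf{Sel}_2\mathbf{Bd}$. Moreover, $u_n(0)=1$ for all $n$, and there are $x_0<x_1<\cdots$ with $\Delta(u_n,u_{n'})=x_n$ whenever $n<n'$.*

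Like the proof of [3, Theorem 4.6], the construction uses a decreasing sequence of trees. A *tree* is a total computable map $T\colon\{0,1\}^*\to\{0,1\}^*$ such that $T(\eta0)$ and $T(\eta1)$ are always incomparable extensions of $T(\eta)$. Put $T(f)=\bigcup_sT(f[s])$ and $[T]=\{T(f)\mid f\in\{0,1\}^\omega\}$. A program $e$ *contradicts* a string $\sigma$ if $\varphi_e(x){\downarrow}\ne\sigma(x)$ for some $x<|\sigma|$.

We need two lemmas, in which all strings are binary. The first is a **Bc** version of [3, Lemma 4.9].

**Lemma 3.5** *For learners $M_1,\dots,M_r$ with one context, there are an $f\in REC_{0,1}$ and a tree $Q$ such that no $M_j$ **Bc**-identifies $f$ from any $g\in[Q]$.*

**Proof.** An extension $(\sigma',\rho')$ of a pair $(\sigma,\rho)$ *refutes $M_j$ beyond* $(\sigma,\rho)$ if $M_j(\sigma'[s],\rho'[s])$ is a program contradicting $\sigma'$ for some $s$ with

$$\max\{|\sigma|,|\rho|\}<s\le\min\{|\sigma'|,|\rho'|\}.$$

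Let $J(\sigma,\rho)$ be the set of $j$ for which such an extension exists. It can only shrink when the pair is extended. So there is a pair $(\sigma^*,\rho^*)$ on all of whose extensions it has the same value $J$.

If $j\notin J$, then on binary inputs extending $(\sigma^*,\rho^*)$ the learner $M_j$ outputs no total program after stage $\max\{|\sigma^*|,|\rho^*|\}$. Indeed, a total program could be contradicted by appending one suitable bit to the part of the target read so far. If $j\in J$, a refutation beyond any extension of $(\sigma^*,\rho^*)$ can be found by effective search.

Start with $\sigma=\sigma^*$ and treat all strings $\eta$ in length-lexicographic order. Put $\rho=\rho^*$ if $\eta$ is empty, and $\rho=Q(\eta')a$ if $\eta=\eta'a$. For each $j\in J$ in turn, replace $(\sigma,\rho)$ by an extension that refutes $M_j$ beyond it. Then put $Q(\eta)=\rho$ and append $0$ to $\sigma$.

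The union $f$ of the strings $\sigma$ is computable, and $Q$ is a tree. For $g\in[Q]$, every $M_j$ is wrong infinitely often on $(f,g)$. □

**Lemma 3.6** *For learners $M_1,\dots,M_r$ with two contexts and $m\in\omega$, there are an $f\in REC_{0,1}$ and a tree $Q$ such that no $M_j$ $\mathbf{Ex}_m$-identifies $f$ from any two distinct $g,h\in[Q]$.*

**Proof.** We may assume that the list is closed under exchanging the two contexts. For each $j$ and each $i\le m$, consider the procedure that waits for the $(i+1)$-st distinct program conjectured by $M_j$, outputs it, and halts. It suffices to ensure that none of these finitely many procedures outputs a program for $f$.

A triple $(\sigma,\alpha,\beta)$ *refutes* a procedure if the procedure, reading only these strings, outputs a program contradicting $\sigma$. This relation is computably enumerable and is preserved under extensions. A triple $(\sigma',\alpha,\beta)$ lies *above* $(\sigma,\rho)$ if $\sigma\preceq\sigma'$ and $\alpha,\beta$ are incomparable extensions of $\rho$.

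Let $\kappa(\sigma,\rho)$ be the largest number of procedures refuted by a single triple above $(\sigma,\rho)$. This number cannot increase when the pair is extended. Fix $(\sigma^*,\rho^*)$ at which it takes its least value $\kappa$. Above any extension of $(\sigma^*,\rho^*)$ we can then effectively find a triple that refutes $\kappa$ procedures.

No procedure succeeds on a binary input $(f,g,h)$ extending such a triple. This is clear for the refuted procedures. If another procedure output a total program, we could take sufficiently long prefixes of $f,g,h$ and append a bit to the first one to contradict that program. The resulting triple would lie above $(\sigma^*,\rho^*)$ and refute $\kappa+1$ procedures, which is impossible.

Start with $\sigma=\sigma^*$ and $Q(\epsilon)=\rho^*$. For each $\eta$ in length-lexicographic order, find a triple $(\sigma',\alpha,\beta)$ above $(\sigma,Q(\eta))$ that refutes $\kappa$ procedures. Put $Q(\eta0)=\alpha$ and $Q(\eta1)=\beta$, and replace $\sigma$ by $\sigma'0$. Let $f$ be the union of the strings $\sigma$.

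Any two distinct members of $[Q]$ extend, in one order or the other, some pair $Q(\eta0),Q(\eta1)$. Since the list is closed under exchanging contexts, the lemma follows. □

**Proof of Theorem 3.4.** Both lemmas can be applied inside any tree $T$. Given $M$, let $M^T$ on $(f,g,\dots)$ simulate $M$ on $(T(f),T(g),\dots)$. It translates the conjectures by a computable map which sends programs for $T(f)$ to programs for $f$. Success of $M$ then implies success of $M^T$ under the same criterion. Applying a lemma to the learners $M_j^T$ therefore gives its conclusion for the $M_j$, with the function $T(f)\in[T]$ and the tree $T\circ Q$. Note that $[T\circ Q]\subseteq[T]$.

List all requirements $(M,\mathbf{Bc})$ and $(M,\mathbf{Ex}_m)$, where $M$ has any number of contexts. Let $T_0(\eta)=1\eta$.

*Stage $n$:* We are given $T_n$ and $u_0,\dots,u_{n-1}$.

1. Suppose that requirement $n$ is $(M,\mathbf{Bc})$. Form learners with one context by filling each context position of $M$, in all possible ways, with one of $0^\omega,u_0,\dots,u_{n-1}$, the target, or the given context. Apply Lemma 3.5 inside $T_n$ to these finitely many learners.
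2. If the requirement is $(M,\mathbf{Ex}_m)$, do the same with two given contexts and Lemma 3.6.
3. Let $u_n\in[T_n]$ and $Q$ be the function and the tree obtained. Choose a bit $a$ with $Q(a)\not\preceq u_n$, and put $T_{n+1}(\eta)=Q(a\eta)$.

All later functions lie in $[T_{n+1}]\subseteq[Q]$. They first differ from $u_n$ at a common argument $x_n$ with $|T_n(\epsilon)|\le x_n<|T_{n+1}(\epsilon)|$. Hence the $x_n$ increase.

In the **Bc** case, a tuple with at most one member of $U-\{u_n\}$ contains at most one later function. It is therefore one of the fillings considered at stage $n$, for some given context in $[Q]$, and $M$ fails to identify $u_n$ from it. In the $\mathbf{Ex}_m$ case, a tuple with at most two members of $U-\{u_n\}$ is likewise a filling for two distinct given contexts in $[Q]$, which need not both be used. □

## 4 Robust Learning of Classes of Finite Rank

For a compact set $X\subseteq\omega^\omega$, let $X^{(0)}=X$, and let $X^{(l+1)}$ be the set of accumulation points of $X^{(l)}$. If $X^{(d+1)}=\emptyset$, then $X$ is countable, and each $p\in X$ has a *rank*, the largest $l$ with $p\in X^{(l)}$.

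**Definition 4.1** Let $0\le c\le d$. A class $S\subseteq REC$ has *type* $(d,c)$ if its closure $X$ is compact, $X^{(d+1)}=\emptyset$, and at most $c$ numbers occur as ranks of noncomputable points of $X$.

Points of rank $0$ belong to $S$ and so are computable. Compactness is automatic for $S\subseteq REC_{0,1}$. No effective description of $S$ or $X$ is assumed.

**Theorem 4.2** *If $S$ has type $(d,c)$, then*

$$S\in\mathbf{RobSel}_{d+c}\mathbf{Ex}\qquad\text{and}\qquad S\in\mathbf{RobSel}_{2d+c}\mathbf{Bd}.$$

*In the second statement the mind change bound can be chosen to depend only on $d$.*

We shall connect each target to a fixed finite set by a chain of points of increasing rank. An operator may collapse some links of the chain. For each link that it does not collapse, it must also preserve the information in the contexts assigned to that link. The following notion provides such links.

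Let $X$ be the closure of $S$. For $p,q\in X$ put

$$I_n(p,q)=\{i<n\mid\Theta_i(p)\ne\Theta_i(q)\}.$$

Call $q$ an *$n$-parent* of $p$ if $q$ has greater rank than $p$ and every neighborhood of $q$ contains a $g\in S$ with $\Theta_i(g)\ne\Theta_i(q)$ for all $i\in I_n(p,q)$.

**Lemma 4.3** *For each $n$, all but finitely many $p\in X$ have an $n$-parent.*

**Proof.** Suppose that $p_0,p_1,\dots$ are distinct points without an $n$-parent. Passing to a subsequence, we may assume that they have the same rank, that they converge to some $q\in X$, and that $I_n(p_s,q)$ is a fixed set $I$. Then $q$ has greater rank than the $p_s$.

Let $O$ be an open neighborhood of $q$. The set

$$\{g\in O\mid(\forall i\in I)[\Theta_i(g)\ne\Theta_i(q)]\}$$

is open and contains $p_s$ for large $s$. Since $S$ is dense in $X$, it meets $S$. Thus $q$ is an $n$-parent of $p_0$, a contradiction. □

**Proof of Theorem 4.2.** We may assume that $S$ is infinite. List $X$ without repetition as $a_0,a_1,\dots$. Let $R$ be the finite set of points without a $0$-parent. For $p=a_s\notin R$, let $n(p)$ be the largest $n\le s$ for which $p$ has an $n$-parent, and let $\pi(p)$ be such a parent. By Lemma 4.3, each set

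$$E_i=R\cup\{p\in X-R\mid n(p)\le i\}$$

is finite. Choose $L_i$ such that distinct members of $\Theta_i(E_i)$ differ below $L_i$.

*Selection of the contexts.* Let $f\in S$. Put $p_0=f$ and $p_{l+1}=\pi(p_l)$ until some $p_r\in R$ is reached. The ranks increase, so $r\le d$, and at most $c$ of the $p_l$ are noncomputable. Put $K_r=\emptyset$, and for $l<r$ put

$$K_l=\{i<n(p_l)\mid\Theta_i(p_l)\text{ is computable and differs from }\Theta_i(p_{l+1})\},$$

$$\Delta_{l,i}(g)=\Delta(\Theta_i(g),\Theta_i(p_{l+1})).$$

By continuity, $\Delta_{l,i}(g)$ exceeds any prescribed number when $g$ is close enough to $p_{l+1}$. By the definition of a parent, there are $g\in S$ arbitrarily close to $p_{l+1}$ with $\Delta_{l,i}(g)<\infty$ for all $i\in K_l$. So for $l=r-1,\dots,0$, in this order, we can make the following choices.

(i) Choose $g_l\in S$ such that, for all $i\in K_l$, the number $b_{l,i}=\Delta_{l,i}(g_l)$ is finite and at least $MinInd(\Theta_i(p_l))$.

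(ii) In doing so, also ensure that $\Delta_{l,i}(g_l)\ge L_i$ for all $i<n(p_l)$, and that $\Delta_{l,i}(g_l)\ge t_{l+1,i}$ for all $i\in K_{l+1}$. The numbers $t_{l+1,i}$ come from (iii) in the preceding round.

(iii) Choose $g'_l\in S$ such that, for all $i\in K_l$, the number $t_{l,i}=\Delta_{l,i}(g'_l)$ is finite and at least $sep(\Theta_i(p_l),b_{l,i})$.

(iv) If $p_{l+1}$ is noncomputable, choose $h_l\in S$ with $\Delta_{l,i}(h_l)>\max\{b_{l,i},t_{l,i}\}$ for all $i\in K_l$.

In case (iv) we have, for all $i\in K_l$,

$$\Delta(\Theta_i(g_l),\Theta_i(h_l))=b_{l,i},\qquad\Delta(\Theta_i(g'_l),\Theta_i(h_l))=t_{l,i}. \tag{2}$$

For **Ex** we select the $g_l$ and $h_l$, at most $d+c$ functions. For **Bd** we add the $g'_l$, giving at most $2d+c$. Unused positions are filled with $f$.

*The image of a chain.* Fix $\Theta=\Theta_i$, and write $y_l=\Theta(p_l)$. Let $j$ be least with $p_j\in E_i$. Then $i<n(p_l)$ for all $l<j$. Let $m$ be the least $l<j$ such that $y_l\ne y_{l+1}$ and $p_{l+1}$ is noncomputable. If there is no such $l$, let $m=j$.

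For $l<m$, either $y_{l+1}=y_l$ or $p_{l+1}$ is computable. Hence $y_0,\dots,y_m$ are all computable, and we obtain:

(A) If $m=j$, then $y_m$ is a computable member of the finite set $\Theta(E_i)$. If $m<j$, then $i\in K_m$ and $h_m$ is defined.

(B) For each $l<m$, either $y_l=y_{l+1}$ or $i\in K_l$.

Both learners work back from $y_m$ to the target $y_0$.

*The **Ex**-learner.* Let $z_1,\dots,z_k$ be the transformed contexts. Fix a constant, depending only on $i$, which bounds the least programs of the computable members of $\Theta(E_i)$. Let $\beta_0$ be the maximum of this constant and all finite numbers $\Delta(z_a,z_{a'})$. Let $\beta_{s+1}$ be the maximum of $\beta_s$ and all those numbers

$$\min\{x\mid\varphi_e(x){\downarrow}\ne z_a(x)\},\qquad e\le\beta_s,\ 1\le a\le k,$$

that exist. Each such number, taken as $0$ if it does not exist, can be computed in the limit from $e$ and $z_a$. The same holds for the finite values of $\Delta(z_a,z_{a'})$. By induction, $\beta_d$ can be computed in the limit from the input.

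We claim that $MinInd(y_l)\le\beta_{m-l}$ for $l=m,\dots,0$. For $l=m$ this follows from (A), (2) and (i). Let $l<m$. If $y_l=y_{l+1}$, the claim is inherited. Otherwise $i\in K_l$ by (B). Taking $e=MinInd(y_{l+1})\le\beta_{m-l-1}$ and $z_a=\Theta(g_l)$ gives

$$\beta_{m-l}\ge b_{l,i}\ge MinInd(y_l).$$

So $\beta_d\ge MinInd(\Theta(f))$, and Fact 2.2(a) applies.

*The **Bd**-learner.* We describe a procedure that outputs a program for $y_0$ when given the following advice: the number $m$, whether $m=j$, the set $\{l<m\mid y_l\ne y_{l+1}\}$, and the positions of the $g_l,g'_l,h_l$ in the tuple. Write $g_{-1}=f$.

The procedure first finds a program for $y_m$. If $m=j$, then $y_m[L_i]=\Theta(g_{m-1})[L_i]$. This holds by (ii), or trivially if $m=0$. A program for $y_m$ can therefore be looked up in a finite table depending only on $i$. If $m<j$, the procedure obtains $b_{m,i}$ and $t_{m,i}$ from (2). By (ii), or trivially if $m=0$, it can read $y_m[t_{m,i}]$ from $\Theta(g_{m-1})$. Fact 2.3 then gives a program for $y_m$.

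Now let $l<m$, and suppose that a program for $y_{l+1}$ is known. If $y_l=y_{l+1}$, keep it. Otherwise run it and compare $y_{l+1}$ with $\Theta(g_l)$ and $\Theta(g'_l)$ to obtain $b_{l,i}$ and $t_{l,i}$. Read $y_l[t_{l,i}]$ from $\Theta(g_{l-1})$, as before, and apply Fact 2.3. In the end this gives a program for $y_0$.

The number of possible advice values is bounded in terms of $d$. Run one procedure for each value and apply Fact 2.2(b). □

Unlike in Theorem 3.1, mind changes cannot be avoided here, even for type $(1,0)$.

**Proposition 4.4** *The class $\{0^n10^\omega\mid n\in\omega\}$ is not in $\mathbf{RobSel}_k\mathbf{Fin}$ for any $k$.*

**Proof.** Write $e_n=0^n10^\omega$, and fix a selection of $k$ contexts. Choose an infinite set $N$ along which each of the $k$ contexts of $e_n$ is either constant or converges to $0^\omega$. Let $F$ be the finite set consisting of these constant values, $e_0$, and the contexts of $e_0$. Let $\Theta$ send a function to $0^\omega$ if it begins with $0^n1$ for some $e_n\in F$, and leave it unchanged otherwise.

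The image of the tuple of $e_0$ is identically zero. So a **Fin**-learner must commit to a program for $0^\omega$ after reading finitely many zeros. For large $n\in N$ it does the same on the image of the tuple of $e_n$, although $\Theta(e_n)=e_n\neq0^\omega$. □

## 5 The Robust Hierarchy

Both bounds of Theorem 4.2 are attained, for every type, by a single class.

**Theorem 5.1** *For all $0\le c\le d$ there is a class $S\subseteq REC_{0,1}$ of type $(d,c)$ such that, for all $k$,*

$$S\in\mathbf{RobSel}_k\mathbf{Ex}\iff S\in\mathbf{RobSel}_k\mathbf{Bc}\iff k\ge d+c,$$

$$S\in\mathbf{RobSel}_k\mathbf{Bd}\iff k\ge2d+c.$$

*The lower bounds hold even if $0^\omega$ is also admitted as a context.*

The class is built from two kinds of convergent sequences. One is the class $U$ of Theorem 3.4, which converges because the $x_n$ increase. The other is

$$V=\{v_n\mid n\in\omega\},\qquad v_n=0^{x_n}1u_n,$$

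which converges to the computable function $0^\omega$.

**Lemma 5.2** *$V$ is $1$-hard for **Bc** and $2$-hard for **Bd**.*

**Proof.** Let $\Gamma(g,h)=0^{\Delta(g,h)}1g$ if $g(0)\ne0$ and $g\ne h$, and let $\Gamma(g,h)=0^\omega$ otherwise. The string $\Gamma(g,h)[s]$ is computable from $g[s]$ and $h[s]$. Also, $\Gamma(u_n,u_N)=v_n$ whenever $n<N$.

Given a learner $M$ with $k$ contexts, define a learner $M'$ with $k+1$ contexts. On $(f,g_1,\dots,g_k,h)$ it simulates $M$ on

$$(\Gamma(f,h),\Gamma(g_1,h),\dots,\Gamma(g_k,h)).$$

It translates each conjecture into a program that deletes the values up to and including the first $1$.

Let $u_n$ be the function which the hardness of $U$ provides for $M'$. Suppose that $M$ identifies $v_n$ from a tuple in $(V\cup\{0^\omega\})^k$ with $w$ distinct members of $V-\{v_n\}$. Replace each $v_a$ in the tuple by $u_a$, and append some $u_N$ with $N$ larger than $n$ and all these $a$. Then $M'$ identifies $u_n$, under the same criterion, from a tuple with $w+1$ distinct members of $U-\{u_n\}$. So $w+1\ge2$ for **Bc**, and $w+1\ge3$ for $\mathbf{Ex}_m$. □

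**Proof of Theorem 5.1.** For $1\le j\le d$, let $B^j=\{b^j_0,b^j_1,\dots\}$ be $U$ if $j\le c$ and $V$ otherwise, indexed as above. Let $b^j_\infty$ be its limit. Define

$$S_0=\{0^\omega\},\qquad S_j=\{b^j_n\oplus(0^n1t)\mid n\in\omega,\ t\in S_{j-1}\},\qquad S=S_d.$$

The closure of $S_j$ consists of disjoint, relatively clopen copies of the closure of $S_{j-1}$, together with the point $b^j_\infty\oplus0^\omega$ to which these copies converge. Passing to a copy preserves rank and computability. By induction the new point is the only one of rank $j$, and it is computable if $j>c$. Hence $S$ has type $(d,c)$, and Theorem 4.2 gives the upper bounds.

Write $f_{m_d\dots m_1}$ for the member of $S$ formed with index $m_j$ at level $j$. Define general recursive operators by

$$\Lambda(g\oplus h)=g,\qquad P_n(g\oplus h)=\begin{cases}t&\text{if }h=0^n1t,\\0^\omega&\text{if }0^n1\not\preceq h.\end{cases}$$

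For $1\le j\le d$ and $\nu=(n_d,\dots,n_{j+1})$, put $\Psi_\nu=\Lambda\circ P_{n_{j+1}}\circ\dots\circ P_{n_d}$. If $j=d$, then $\nu$ is empty and $\Psi_\nu=\Lambda$. We have $\Psi_\nu(0^\omega)=0^\omega$ and

$$\Psi_\nu(f_{m_d\dots m_1})=\begin{cases}b^j_{m_j}&\text{if }(m_d,\dots,m_{j+1})=\nu,\\0^\omega&\text{otherwise.}\end{cases}\tag{3}$$

Let **I** be **Bc** or **Bd**, and let $w_j$ be the hardness of $B^j$ for **I** given by Theorem 3.4 or Lemma 5.2. Suppose that $C\colon S\to(S\cup\{0^\omega\})^k$ is such that each $\Psi_\nu(S^C)$ is **I**-identified by a learner $M_\nu$. In the **Bd** case, each $M_\nu$ may have its own mind change bound.

Choose $n_d,\dots,n_1$ in this order. Given $\nu=(n_d,\dots,n_{j+1})$, let $b^j_{n_j}$ be the function which the hardness of $B^j$ provides for $M_\nu$. Put $f=f_{n_d\dots n_1}$.

For each $j$, the corresponding learner $M_\nu$ identifies $\Psi_\nu(f)=b^j_{n_j}$ from the tuple $\Psi_\nu(C(f))\in(B^j\cup\{0^\omega\})^k$. This tuple therefore contains at least $w_j$ distinct members of $B^j-\{b^j_{n_j}\}$. By (3), $C(f)$ contains at least $w_j$ functions $f_{m_d\dots m_1}$ with

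$$(m_d,\dots,m_{j+1})=(n_d,\dots,n_{j+1})\qquad\text{and}\qquad m_j\ne n_j .$$

No function satisfies this condition for two different $j$. Hence $k\ge w_1+\dots+w_d$. The sum is $2c+(d-c)=d+c$ for **Bc**, and $3c+2(d-c)=2d+c$ for **Bd**. □

**Corollary 5.3** *For all $k$, $\mathbf{RobSel}_{k+1}\mathbf{Ex}\not\subseteq\mathbf{RobSel}_k\mathbf{Bc}$. For all $k\ge1$, $\mathbf{RobSel}_{k+1}\mathbf{Bd}\not\subseteq\mathbf{RobSel}_k\mathbf{Bd}$.*

**Proof.** For the first statement take $d=k+1$ and $c=0$. For the second, write $k+1=2d+c$ with $c\in\{0,1\}$. □

**Corollary 5.4** *There is a class $W\subseteq REC_{0,1}$, all of whose accumulation points are computable, which is not in $\mathbf{RobSel}_k\mathbf{Bc}$ for any $k$. There is also a class that is **Fin**-learnable without contexts but is not in $\mathbf{RobSel}_k\mathbf{Bc}$ for any $k$.*

**Proof.** Let $S_d$ be the class constructed above for type $(d,0)$, and put

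$$W=\{0^d1t\mid d\in\omega,\ t\in S_d\}.$$

Its closure consists of $0^\omega$ and copies of the closures of the $S_d$, so all its points are computable.

Suppose that $k$ contexts suffice for $W$, and let $d=k+1$. Consider the operator that sends $0^d1t$ to $t$ and all other functions to $0^\omega$. Operators are closed under composition, so this operator turns the selection for $W$ into a robust selection $S_d\to(S_d\cup\{0^\omega\})^k$. This contradicts Theorem 5.1.

For the second statement, let $W^*$ consist of the functions $MinInd(f)\,f(0)f(1)\dots$ with $f\in W$. A program for each can be computed from its first value. The left shift maps $W^*$ bijectively onto $W$, so a robust selection for $W^*$ would give one for $W$. □

The class $W^*$ has no accumulation points in $\omega^\omega$. Compactness therefore cannot be omitted from Theorem 4.2.

## 6 Conclusion

The obstacle to learning from selected context found in [3] disappears when a second context is allowed, and a third removes the need for mind changes. For robust learning no fixed number suffices. In the worst case, each Cantor–Bendixson level costs one context for learning in the limit, or two if it contains a noncomputable point. Bounding the number of mind changes costs exactly one more context per level.

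The difference comes from the order of the choices. Contexts selected with knowledge of the operator, or of a finite list of possible operators, can always convey a bound on a program. Contexts selected in advance must be ready for operators that retain a single level of the class, and in Theorem 5.1 no context can serve two levels.

Two questions remain. Can the mind change bound in Theorem 4.2 be made independent of $d$? And is there a notion of rank for classes with uncountable closure which accounts both for Theorem 4.2 and for the fact that one context robustly suffices for $REC$?
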